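# The exact cost of tuning quadratic penalties via split-sample validation

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing oracle inequalities for split-sample validation charge about $\log n$ model parameters for each continuous hyper-parameter. We ask what a ridge or Sobolev penalty parameter really costs, and find that the answer is $\log\log n$. We prove oracle inequalities of this order, for a single split and for cross-validation, whenever the fitted model is analytic in the logarithms of its hyper-parameters with a polynomial bound. This covers quadratic penalties in any dimension. For a single split, ridge regression attains our bound, including its leading constant. The iterated logarithm persists with a single ridge penalty, a search interval whose endpoints differ by a factor of two, and i.i.d. data. In that setting no method of selecting or averaging ridge fits avoids it, although it is known to be absent for in-sample prediction.

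## 1 Introduction

Consider the regression model $y=g^*(x)+\epsilon$. Given training data $T$, penalized regression returns
$$\hat g(\lambda|T)=\arg\min_g\ \|y-g\|_T^2+\sum_{j=1}^J\lambda_jP_j(g),\tag{1}$$
where $\|h\|_D^2$ is the average of $h^2$ over a dataset $D$. Split-sample validation chooses $\hat\lambda\in\Lambda=[\lambda_{\min},\lambda_{\max}]^J$ to minimize the loss on a validation set $V$ of size $n_V$. Its cost is the amount by which the error of the selected model exceeds the oracle risk
$$\tilde R=\min_{\lambda\in\Lambda}\|\hat g(\lambda|T)-g^*\|_V^2 .$$

Feng and Simon (2019) bound this cost by a near-parametric term plus the geometric mean of that term and $\tilde R$. For ridge and Sobolev penalties with $\lambda_{\min}=n^{-t_{\min}}$, their near-parametric term has order $Jt_{\min}\log n/n_V$. When error is measured at the training covariates, however, a single quadratic penalty can be tuned with no logarithmic factor (Kneip 1994; Bellec and Yang 2019). Which describes the true out-of-sample cost?

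We show that neither does. Let $L=\log(\lambda_{\max}/\lambda_{\min})$ and let $\sigma$ be the noise level. For data of polynomial magnitude, the worst-case cost is asymptotically equal to
$$\Psi(w_n,\tilde R)=2w_n\Big(w_n+\sqrt{w_n^2+\tilde R}\Big),\qquad w_n^2=\frac{2\sigma^2J\log\{(1+L)\log n\}}{n_V}.\tag{2}$$
When $\tilde R=0$, this is $16\sigma^2J\log\log n/n_V$ to first order for a polynomial search range. It is half as large for $\Lambda=[\lambda_0,2\lambda_0]^J$, so the iterated logarithm does not come only from the number of scales searched.

Earlier oracle inequalities for validation over a continuum (Lecué and Mitchell 2012; Feng and Simon 2019) lead to at least one factor of $\log n$. Work on tuning across many tasks exploits algebraic structure, and gives a pseudo-dimension of order $\log p$ for ridge regression with $p$ covariates (Balcan et al. 2022; Sharma 2026). Nguyen and Nguyen (2026) treat several hyper-parameters in that framework. When $p$ is a power of $n$, this again gives $\log n$. We instead approximate the fitted models by polynomials of degree $O(\log n)$, and show that validation pays only the logarithm of the degree.

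Section 2 gives the oracle inequalities. Section 3 applies them to quadratic penalties and gives lower bounds. Proofs are in the Supplementary Materials.

## 2 Oracle Inequalities

The errors are independent of each other and of the covariates, and satisfy $\mathbb Ee^{s\epsilon}\le e^{\sigma^2s^2/2}$ for all real $s$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants. We replace the Lipschitz assumption of Feng and Simon by the following.

**Assumption 1.** Let $U=[\log\lambda_{\min},\log\lambda_{\max}]^J$. For every $x$, the map $u\mapsto\hat g(e^{u_1},\dots,e^{u_J}|T)(x)$ extends holomorphically to $\{u+v:u\in U,\ v\in\mathbb C^J,\ \|v\|_\infty<1\}$, with modulus at most $C_\Lambda(x|T)$.

The cost of one hyper-parameter will be measured by $\ell$, where
$$d(B)=\lceil\log_2(2+n_VB/\sigma)\rceil,\qquad \ell(B)=1+\log\{(1+L)\,d(B)\}.$$

### 2.1 A Single Training/Validation Split

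Besides the selected model, we consider the star aggregate $\check g$ of Audibert (2007). It minimizes the validation loss over all $s\hat g(\lambda|T)+(1-s)\hat g(\hat\lambda|T)$ with $s\in[0,1]$ and $\lambda\in\Lambda$.

**Theorem 1.** *Condition on $T$ and the validation covariates, and suppose Assumption 1 holds at these covariates. Let $\ell=\ell(\|C_\Lambda(\cdot|T)\|_V)$ and $w=\sigma\sqrt{2J\ell/n_V}$. For every $\tau\ge0$, with probability at least $1-4e^{-\tau}$,*
$$\|\hat g(\hat\lambda|T)-g^*\|_V\le w+\sqrt{w^2+\tilde R}+C\sigma\sqrt{(J+\tau)/n_V},\tag{3}$$
$$\|\check g-g^*\|_V^2\le\tilde R+C\sigma^2(J\ell+\tau)/n_V.\tag{4}$$

If $n_V\le n$ and $\|C_\Lambda\|_V/\sigma\le n^{O(1)}$, then $\ell\le\log\{(1+L)\log n\}+O(1)$. For fixed $\tau$, the last term of (3) is $o(w_n)$. Squaring (3) gives the following.

**Corollary 1.** *Under these conditions, uniformly in $J$ and $\tilde R$,*
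$$\|\hat g(\hat\lambda|T)-g^*\|_V^2-\tilde R\le(1+o_p(1))\,\Psi(w_n,\tilde R).$$

Inequality (4) shows that averaging two fits removes the geometric-mean term.

### 2.2 Cross-Validation

Now let the observations be i.i.d., and split them into $K$ folds of size $n_V$. Let $\hat\lambda$ minimize the average validation loss, and let $\bar g$ be the average of the $K$ fits at $\hat\lambda$. Below, $T$ is the complement of one fold.

**Assumption 2.** There is a $\kappa\ge1$ such that, almost surely, every $f=\hat g(\lambda|T)-g^*$ with $\lambda\in\Lambda$ satisfies $\|f\|_{L_4}\le\kappa\|f\|_{L_2}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $B^2=\mathbb E\|C_\Lambda(\cdot|T)\|_{L_2}^2+\|g^*\|_{L_2}^2$ and $\ell=\ell(B)$. For every $a\in(0,1]$ with $J\ell\le ca^4\kappa^{-8}n_V$,*
$$\mathbb E\|\bar g-g^*\|_{L_2}^2\le(1+a)\inf_{\lambda\in\Lambda}\mathbb E\|\hat g(\lambda|T)-g^*\|_{L_2}^2+\frac{C\sigma^2J\ell}{a\,n_V}+2B^2e^{-ca^4\kappa^{-8}n_V}.$$

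The corresponding remainder of Feng and Simon has order $K_0J\log^2n/n_V$. Their constant $K_0$ controls the tails of all fitted models and can grow as $\lambda_{\min}$ shrinks. Assumption 2 is not implied by their conditions, but it is scale-free, so the fits may be polynomially large.

## 3 Penalized regression models

### 3.1 Quadratic penalties

**Lemma 1.** *In (1), let $g(x)=\phi(x)^\top\theta$ and $P_j=\theta^\top K_j\theta$ with $K_j\succeq0$. Let $\hat\Sigma$ be the training average of $\phi\phi^\top$, and suppose $A_0=\hat\Sigma+\lambda_{\min}\sum_jK_j$ is invertible. Then Assumption 1 holds with*
$$C_\Lambda(x|T)=6\|y\|_T\{\phi(x)^\top A_0^{-1}\phi(x)\}^{1/2}.$$

The matrices $K_j$ need not commute, and $\phi$ may depend on $T$.

**Example 1** (Multiple ridge penalties). Split the covariates into $J$ groups and let $P_j=\|\theta^{(j)}\|_2^2$. Then $C_\Lambda(x|T)\le6\|y\|_T\|x\|_2/\sqrt{\lambda_{\min}}$. For data of polynomial magnitude and $\Lambda=[n^{-t_{\min}},1]^J$, the near-parametric term has order
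$$\sigma^2J\log\{(1+t_{\min})\log n\}/n_V.$$
If $x$ is Gaussian and $g^*$ is linear, Assumption 2 holds with $\kappa^4=3$, whatever the dimension and covariance. Theorem 2 then applies without thresholding the coefficients.

**Example 2** (Multiple Sobolev penalties). Let $g=\alpha_0+\sum_jg_j(x_j)$ on $[0,1]^J$ and $P_j=\int(g_j'')^2$. The fits lie in a finite-dimensional spline space that does not depend on $\lambda$. Suppose the training Gram matrix of $(1,x)$ has smallest eigenvalue $m(T)>0$.

The square root in Lemma 1 is the largest value of $|g(x)|$ subject to $\|g\|_T^2+\lambda_{\min}\sum_jP_j\le1$. By Taylor's formula, such a $g$ is uniformly within $H=\sqrt{J/\lambda_{\min}}$ of an affine function, whose training norm is at most $1+H$. Hence
$$C_\Lambda(x|T)\le6\|y\|_T(1+H)\Big(1+\sqrt{(J+1)/m(T)}\Big).$$
If $m(T)\ge n^{-O(1)}$, the near-parametric term has the same order as in Example 1. The spacing between covariate values plays no role.

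### 3.2 Lower bounds for ridge regression

We now use the procedure of Example 1, with $N(0,1)$ errors and $n_T=n_V=n\to\infty$. Fix $t>0$ and $c_0\in(0,1)$. The quantities $J$ and $\Lambda$ may vary with $n$, subject to
$$1\le J\le n^{1-c_0},\qquad n^{-t}\le\lambda_{\min},\qquad 2\lambda_{\min}\le\lambda_{\max}\le n^t.\tag{5}$$
The first result shows that Corollary 1 is exact.

**Theorem 3.** *Assume (5), and let $R=R_n\in[0,1]$. There are fixed training and validation covariates and a linear model $g^*(x)=x^\top\theta^*$, with all $\|x\|_2$ and $\|\theta^*\|_2$ at most $n^{O(1)}$, such that $\tilde R=R+o_p(J/n)$ and*
$$\|\hat g(\hat\lambda|T)-g^*\|_V^2-\tilde R=(1+o_p(1))\,\Psi(w_n,R).$$

This construction chooses the training and validation covariates separately. One might hope to avoid the iterated logarithm when they have a common distribution, perhaps with a better tuning method.

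Call $\tilde g$ a *ridge aggregate* if it is a convex combination of fits $\hat g(\lambda|T')$ with $\lambda\in\Lambda$ and nonempty $T'\subseteq T\cup V$. The weights, penalty parameters and subsets may depend on all the data. This includes cross-validation with or without refitting, generalized cross-validation, and $Q$-aggregation.

**Theorem 4.** *Assume (5). For large $n$ there is a distribution on $[-1,1]^p$, with $p\le n^{O(1)}$, with the following property. If all covariates are drawn independently from it, then for every ridge aggregate $\tilde g$ there is a linear $g^*$, with $|g^*|\le1$ almost surely, such that*
$$\mathbb E\|\tilde g-g^*\|_{L_2}^2-\inf_{\lambda\in\Lambda}\mathbb E\|\hat g(\lambda|T)-g^*\|_{L_2}^2\ge\frac{J\log\log n}{100\,n}.$$
*The same holds in $\|\cdot\|_V$ for aggregates of fits to $T$.*

By (4), the order of the second statement is optimal. For $J=1$, Bellec and Yang (2019) show that $Q$-aggregation has in-sample regret $O(1/n)$ for every design. Theorem 4 shows that this guarantee does not extend to generalization error.

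## 4 Discussion

In the worst case, a quadratic penalty parameter costs as much as about $\log\log n$ model parameters. Thus $J$ can grow like $n_V\tilde R/(\sigma^2\log\log n)$ without changing the oracle rate. Widening the search interval from a factor of two to any power of $n$ at most doubles the leading cost.

Both lower bounds use specially constructed designs, and ordinary designs may cost less. In Theorem 4 the oracle risk is much larger than the regret. It therefore leaves open whether, for i.i.d. data, ridge regression satisfies an inequality with leading constant $1+a$ and remainder $O(J/n)$. Our upper bounds do not cover the lasso, and they assume that the validation loss is minimized globally.

## A Supplementary Materials

We write $\langle\cdot,\cdot\rangle_V$ for the inner product of $\|\cdot\|_V$, $|\cdot|$ for the Euclidean norm, and $\eta=\sigma/\sqrt{n_V}$.

### A.1 Polynomial families

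**Lemma 2.** *Under Assumption 1, for each $d\ge1$ there are at most $(1+L)^J$ functions $q(u)(x)$, each a polynomial of degree at most $d$ in $u\in\mathbb R^J$, with the following property. For every $\lambda\in\Lambda$, one of them satisfies*
$$|\hat g(\lambda|T)(x)-g^*(x)-q(\log\lambda)(x)|\le2^{-d}C_\Lambda(x|T)\quad\text{for all }x.$$

*Proof.* Divide $U$ into at most $(1+L)^J$ cubes of side at most one. Let $u_0$ be a center and $\|v\|_\infty\le1/2$. The function $\zeta\mapsto\hat g(e^{u_0+\zeta v}|T)(x)$ is holomorphic on $|\zeta|<2$. By Cauchy's estimate, its $i$th Taylor coefficient is at most $2^{-i}C_\Lambda(x|T)$ in modulus. This coefficient is a real homogeneous polynomial of degree $i$ in $v$. Truncate at degree $d$, set $\zeta=1$, and subtract $g^*(x)$. ∎

We use the theorem of Warren (1968): if $m\ge k$, then $m$ real polynomials of degree at most $d$ in $k$ variables attain at most $(4edm/k)^k$ sign vectors in $\{-1,1\}^m$. Its use in learning theory goes back at least to Goldberg and Jerrum (1995). The next lemma combines it with the random extraction argument of Dudley (1978). Zhang and Kileel (2023) give related covering bounds; we need one with no dependence on the ambient dimension.

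**Lemma 3.** *Let $q$ be a polynomial map of degree at most $d$ from $\mathbb R^k$ to a Euclidean space, where $d\ge1$. For $\delta\in(0,1]$, every $\delta$-separated subset of $\{q(u)/|q(u)|:q(u)\ne0\}$ has at most $(3A\log A)^k$ elements, where $A=70d/\delta$.*

*Proof.* Suppose the subset has $M\ge2$ elements. A uniformly random hyperplane through the origin strictly separates any given two with probability at least $\delta/\pi$. Draw $m=k+\lfloor2\pi\delta^{-1}\log M\rfloor$ such hyperplanes. A given pair remains unseparated with probability at most $M^{-2}$.

Hence there are normals $h_1,\dots,h_m$ for which the polynomials $h_i^\top q(u)$ attain at least $M$ sign vectors. By Warren's theorem, $x=M^{1/k}$ satisfies
$$x\le4ed(1+2\pi\delta^{-1}\log x)\le A(1+\log x).$$
The function $x/(1+\log x)$ increases on $[1,\infty)$ and exceeds $A$ at $x=3A\log A$. ∎

**Lemma 4.** *Let $\mathcal Q\subset\mathbb R^{n_V}$ be the union of the images of $N$ polynomial maps of degree at most $d$ in $k$ variables. Let $\ell\ge1+\log d+k^{-1}\log N$. Let $Z$ be the smallest nonnegative number such that $\langle\epsilon,q\rangle_V\le\eta Z\|q\|_V$ for all $q\in\mathcal Q$. Then, with probability at least $1-e^{-\tau}$,*
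$$Z\le\sqrt{2k\ell}+C\sqrt{k+\tau}.$$

*Proof.* Let $\mathcal S$ be the set of normalized nonzero elements of $\mathcal Q$, and let $\delta_i=2^{-i}/\ell$. By Lemma 3, $\mathcal S$ contains a $\delta_i$-net of log-cardinality at most
$$H_i=k(\ell+3\log\ell+2i+11).$$
Write $v\in\mathcal S$ as $v_0+\sum_{i\ge1}(v_i-v_{i-1})$, where $v_i$ is a nearest point of the $i$th net. The $i$th increment has norm at most $3\delta_i$ and takes at most $e^{2H_i}$ values.

For fixed $h$ we have $\Pr(\langle\epsilon,h\rangle_V>\eta\|h\|_V\sqrt{2s})\le e^{-s}$. A union bound gives, with probability at least $1-e^{-\tau}$,
$$Z\le\sqrt{2(H_0+\tau+1)}+\sum_{i\ge1}3\delta_i\sqrt{2(2H_i+\tau+i+1)}.$$
The sum is at most $C\sqrt{k+\tau}$. For the first term, use $\sqrt{\ell+3\log\ell+11}\le\sqrt\ell+C$. ∎

Since $\eta Z\le\|\epsilon\|_V$, every vector $f$ and every $q\in\mathcal Q$ satisfy
$$\langle\epsilon,f\rangle_V\le\eta Z\|f\|_V+2\|\epsilon\|_V\|f-q\|_V.\tag{6}$$

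### A.2 Proof for Theorem 1

Apply Lemma 2 with $d=d(\|C_\Lambda\|_V)$, so that the approximation error in $\|\cdot\|_V$ is at most $\sigma/n_V$. Let $g_0$ be a fit attaining $\tilde R$. Write $\hat g=\hat g(\hat\lambda|T)$ and $r=\|\hat g-g^*\|_V$. Each of the following holds with probability at least $1-e^{-\tau}$:
$$\eta Z\le w+C\eta\sqrt{J+\tau},\qquad\|\epsilon\|_V\le C\sigma\sqrt{1+\tau},\qquad\langle\epsilon,g^*-g_0\rangle_V\le\eta\sqrt{2\tau\tilde R}.$$
The inequality $\|y-\hat g\|_V\le\|y-g_0\|_V$ and (6) give
$$r^2\le\tilde R+2\eta Zr+2\eta\sqrt{2\tau\tilde R}+C\eta^2(1+\tau).$$
Completing the square,
$$r\le\eta Z+\sqrt{\eta^2Z^2+\tilde R}+C\eta\sqrt{1+\tau}.$$
The map $s\mapsto s+(s^2+\tilde R)^{1/2}$ is increasing and 2-Lipschitz, so (3) follows.

For (4), we use a form of the geometric inequality of Liang, Rakhlin and Sridharan (2015). Let $\Delta=\|y-g_0\|_V^2-\|y-\check g\|_V^2$. Comparing $\check g$ with the midpoint of $\hat g$ and $g_0$ gives $\|\hat g-g_0\|_V^2\le4\Delta$. Since $\check g$ is the projection of $y$ on a segment containing $\hat g$, we also have $\|\check g-\hat g\|_V^2\le\Delta$. Hence $\|\check g-g_0\|_V^2\le9\Delta$, and
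$$\|\check g-g^*\|_V^2-\tilde R\le2\langle\epsilon,\check g-g_0\rangle_V-\tfrac19\|\check g-g_0\|_V^2.$$

The functions $s\hat g(\lambda|T)+(1-s)\hat g(\lambda'|T)-g_0$ are within $\sigma/n_V$ of the images of at most $(1+L)^{2J}$ polynomial maps of degree at most $d+1$ in $2J+1$ variables. Let $Z'$ be the variable of Lemma 4 for these maps. By (6), the right side above is at most $9\eta^2Z'^2+C\eta^2(1+\tau)$. Finally, $Z'^2\le C(J\ell+\tau)$ with probability at least $1-e^{-\tau}$. ∎

### A.3 Proof for Theorem 2

For a fold $V$ with complement $T$, let $f_\lambda=\hat g(\lambda|T)-g^*$ and $Q(\lambda)=\|f_\lambda\|_V^2-2\langle\epsilon,f_\lambda\rangle_V$. Then $\hat\lambda$ minimizes the average of $Q$ over the folds, and $\mathbb EQ(\lambda)=\mathbb E\|f_\lambda\|_{L_2}^2$. As in Lecué and Mitchell (2012), convexity gives
$$\mathbb E\|\bar g-g^*\|_{L_2}^2\le(1+a)\inf_\lambda\mathbb E\|f_\lambda\|_{L_2}^2+\mathbb ES_1+\mathbb ES_2,$$
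where
$$S_1=\sup_\lambda\big\{2(1+a)\langle\epsilon,f_\lambda\rangle_V-\tfrac a2\|f_\lambda\|_V^2\big\},\qquad S_2=\sup_\lambda\big\{\|f_\lambda\|_{L_2}^2-(1+\tfrac a2)\|f_\lambda\|_V^2\big\}.$$

Apply Lemma 2 with $d=d(B)$. The error bound $e_T=2^{-d}C_\Lambda(\cdot|T)$ satisfies $\mathbb E\|e_T\|_V^2=\mathbb E\|e_T\|_{L_2}^2\le\sigma^2/n_V^2$. By (6),
$$S_1\le8\eta^2Z^2/a+8\|\epsilon\|_V\|e_T\|_V.$$
Lemma 4 then gives $\mathbb ES_1\le C\eta^2J\ell/a$.

For $S_2$, we condition on $T$ and use a small-ball argument in the style of Koltchinskii and Mendelson (2015). Consider the sets $\{x:q(u)(x)^2>s\}$, with $q$ from Lemma 2. Suppose they shatter $m\ge J+1$ points. Increasing $s$ slightly makes all signs strict, so Warren's theorem gives
$$2^m\le(1+L)^J\{8edm/(J+1)\}^{J+1}.$$
Their VC dimension is therefore at most $CJ\ell$. By the standard VC bound, the expected uniform deviation of their empirical frequencies from their probabilities is at most $C\sqrt{J\ell/n_V}$.

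Let $\alpha=a/20$, and let $\Omega$ be the event that this deviation is at most $\alpha^2/\kappa^4$. The condition on $J\ell$ and the bounded differences inequality give $\Pr(\Omega^c|T)\le\exp(-ca^4\kappa^{-8}n_V)$.

Take $f=f_\lambda$ with approximant $q$, and set $b^2=\kappa^4\|f\|_{L_2}^2/\alpha$. Assumption 2 gives
$$\|\,|f|\wedge b\,\|_{L_2}^2\ge(1-\alpha)\|f\|_{L_2}^2.$$
On $\Omega$, integrating over $s\in[0,b^2]$ gives
$$\|\,|q|\wedge b\,\|_{L_2}^2\le\|q\|_V^2+\alpha\|f\|_{L_2}^2.$$
We pass between $f$ and $q$ twice, using $|f-q|\le e_T$ and $(x+y)^2\le(1+\alpha)x^2+2y^2/\alpha$. This yields
$$(1-3\alpha)\|f\|_{L_2}^2\le(1+\alpha)^2\|f\|_V^2+\tfrac4\alpha\big(\|e_T\|_{L_2}^2+\|e_T\|_V^2\big).$$
Since $(1+\alpha)^2/(1-3\alpha)\le1+a/2$, the event $\Omega$ contributes at most $C\sigma^2/(an_V^2)$ to $\mathbb ES_2$. On $\Omega^c$, use $S_2\le2\|C_\Lambda\|_{L_2}^2+2\|g^*\|_{L_2}^2$. ∎

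### A.4 Proof for Lemma 1

This is the coercivity argument used for parametric elliptic equations by Cohen, DeVore and Schwab (2011). Let $A(z)=\hat\Sigma+\sum_je^{z_j}K_j$. On the domain in Assumption 1,
$$\operatorname{Re}e^{z_j}\ge\lambda_{\min}e^{-1}\cos1>\lambda_{\min}/6.$$
Hence $\operatorname{Re}\,\bar\theta^\top A(z)\theta\ge\|\theta\|_{A_0}^2/6$ for all complex $\theta$, where $\|\theta\|_{A_0}^2=\bar\theta^\top A_0\theta$. So $A(z)$ is invertible, and $\hat\theta(z)=A(z)^{-1}n_T^{-1}\sum_Ty_i\phi(x_i)$ is holomorphic. Moreover,
$$\|\hat\theta\|_{A_0}^2/6\le\|y\|_T\|\phi^\top\hat\theta\|_T\le\|y\|_T\|\hat\theta\|_{A_0}.$$
The Cauchy–Schwarz inequality in the $A_0$-norm finishes the proof. ∎

### A.5 Interpolation by ridge paths

Both lower bounds use linear combinations of ridge shrinkage factors. Sharma (2026) uses such combinations, allowing large validation covariates, to bound a pseudo-dimension from below. We need coefficients of size $n^{o(1)}$ and control between the interpolation nodes.

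Under (5), let $M=\lceil L\log n/\log\log n\rceil$ and $h=L/M$. Then $M=O(\log^2n)$ and $\log M\sim\log\{(1+L)\log n\}$. For $k=0,\dots,M+1$, put
$$a_k=\lambda_{\min}e^{kh},\qquad s_k(\lambda)=\frac{a_k}{a_k+\lambda}.$$

**Lemma 5.** *There are functions $\varphi_m=\sum_kc_{mk}s_k$, $m=0,\dots,M+1$, with $\varphi_m(a_k)=1\{m=k\}$ and $\max|c_{mk}|\le n^{o(1)}$. Moreover, for each $\lambda\in[\lambda_{\min},\lambda_{\max}]$ there is a $k\le M$ such that*
$$\max_m|\varphi_m(\lambda)-1\{m=k\}|\le n^{o(1)}|\varphi_{M+1}(\lambda)|,\tag{7}$$
*where the $o(1)$ does not depend on $\lambda$.*

*Proof.* Define
$$B_m(\lambda)=\prod_{i\ne m}\frac{\lambda-a_i}{\lambda+a_i},\qquad\varphi_m(\lambda)=\frac{2a_m}{\lambda+a_m}\,\frac{B_m(\lambda)}{B_m(a_m)}.$$
These functions interpolate as required. They vanish at infinity and have simple poles at the points $-a_k$. Computing residues gives
$$c_{mk}=\frac{4a_m}{(a_m+a_k)B_m(a_m)B_k(a_k)}.$$
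The $i$th factor of $B_m$ has modulus $\tanh(|\log(\lambda/a_i)|/2)$. The function $\log\coth(x/2)$ is decreasing, with integral $\pi^2/4$ over $(0,\infty)$. Hence $|B_m(a_m)|\ge1/G$, where $G=e^{\pi^2/(2h)}=n^{o(1)}$. It follows that $|c_{mk}|\le4G^2$, and that $\varphi_m$ is $(M+2)G^2$-Lipschitz in $\log\lambda$.

Let $a_k$ be the node nearest to $\lambda$ on the log scale, at distance $\varrho\le h/2\le1$. Every other node $a_i$ is at distance at least $|i-k|h/2$. Since $\lambda\le a_{M+1}$,
$$|\varphi_{M+1}(\lambda)|\ge|B_{M+1}(\lambda)|\ge G^{-2}\tanh(\varrho/2)\ge\varrho/(4G^2).$$
This gives (7) with the factor $4(M+2)G^4$. ∎

### A.6 Proof for Theorem 3

Corollary 1 gives the upper bound. For the lower bound, we build $J$ copies of a one-parameter problem on disjoint observations and disjoint covariate groups. Training and validation then decouple across the copies. Unused observations have covariate zero.

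*The path.* Put
$$b=(\log M)^{1/4},\quad w_0=\sqrt{2\log M}-3b,\quad\rho_0=\sqrt{nR/J},\quad\rho_1=w_0+\sqrt{w_0^2+\rho_0^2}.$$
Note that $\rho_1^2-2w_0\rho_1=\rho_0^2$. In $\mathbb R^M$, let $v_0=\rho_0e_1$ and $v_m=\rho_1e_m$ for $1\le m\le M$. Define
$$\Gamma(\lambda)=\Big(\sum_{m=0}^M\varphi_m(\lambda)v_m,\ \ n^5\varphi_{M+1}(\lambda)\Big)=\sum_k\gamma_ks_k(\lambda)\in\mathbb R^{M+1}.$$
For large $n$ we have $|\gamma_k|\le n^6$. The last coordinate sends the path far from the origin between nodes.

*The design.* Each group has $M+3$ coordinates. The training covariates are $\sqrt{na_k}\,e_k$ for $k=0,\dots,M+1$, so the last coordinate is unused in training. Let $\theta^*=(A,\dots,A,1)$ with $A=n^{t+11}$. For $i=1,\dots,M+1$, the $i$th validation covariate is
$$\Big(\gamma_{0i}/A,\ \dots,\ \gamma_{M+1,i}/A,\ -\sum_k\gamma_{ki}\Big).$$
Thus $g^*$ vanishes on $V$. The ridge coefficients are $s_k(\lambda)(A+\epsilon_k/\sqrt{na_k})$, followed by a zero. With probability tending to one, all training errors are at most $n$ in magnitude. On that event, the vector $\hat\Gamma(\lambda)$ of validation predictions is uniformly within $n^{-3}$ of $\Gamma(\lambda)$.

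By (7), whenever $|\hat\Gamma(\lambda)|\le n$, its first $M$ coordinates are within $O(n^{-3})$ of some $v_k$. Also $\Gamma(a_0)=(v_0,0)$. So $\min_\lambda|\hat\Gamma(\lambda)|^2=\rho_0^2+O(n^{-2})$ in each copy, which proves the claim about $\tilde R$.

*The selection.* Let $(z,z')\in\mathbb R^M\times\mathbb R$ be the validation noise of one copy. With probability tending to one,
$$\max_mz_m\ge w_0+2b,\qquad|z_1|\le b,\qquad|z'|\le b,\qquad|z|\le M.\tag{8}$$
On this event, comparison with $\lambda=a_0$ shows that $|\hat\Gamma(\hat\lambda)|\le n$. The selected predictions are therefore near some $v_k$.

Consider the validation sum of squares minus $|z|^2$. Near $v_0$, it is at least $\rho_0^2-2b\rho_1-o(1)$. At the node $a_m$ with the largest $z_m$, it is at most $\rho_0^2-4b\rho_1+b^2+o(1)$, which is smaller. Hence $k\ne0$. The excess sum of squared errors in this copy is then at least
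$$\rho_1^2-\rho_0^2-o(1)=\Psi(w_0,\rho_0^2)-o(1).$$

Every copy has nonnegative excess. By Markov's inequality, (8) holds in a fraction $1-o_p(1)$ of them. The total excess is thus at least
$$(1-o_p(1))\tfrac Jn\Psi(w_0,\rho_0^2)=(1-o_p(1))\,\Psi\big(w_0\sqrt{J/n},R\big).$$
Since $w_0\sqrt{J/n}\sim w_n$, the theorem follows. ∎

### A.7 Proof for Theorem 4

We give each observation a private coordinate. Such coordinates act as an implicit ridge penalty (Kobak, Lomond and Sanchez 2020), and we let their size vary between observations. One set of observations then steers the predictions at another set, while predictions at new points of the first kind stay near zero.

*The distribution.* Let $N=M+2$. An observation has one of $2JN$ equally likely types: *source* $(j,k)$ or *target* $(j,k)$, with $1\le j\le J$ and $0\le k\le M+1$. It also has an independent label $\omega$, uniform on $\{1,\dots,P\}$. Put
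$$\bar n=\frac n{2JN},\qquad\beta^2=\frac{\log M}{8\bar n},\qquad\psi_k=\frac{na_k\beta}{\bar n}(c_{mk})_m\in\mathbb R^N.$$
The covariate vanishes outside group $j$. Within group $j$ it equals
$$(\delta\psi_k,\ \delta\iota,\ \sqrt{na_k}\,e_\omega)\ \text{ for a source},\qquad(\delta^{-1}e_k,\ \delta\iota,\ \delta^{-2}e_\omega)\ \text{ for a target},$$
where $\iota\in\mathbb R^{2N}$ is the indicator vector of the type. We take $1/\delta$, and then $P$, to be sufficiently large powers of $n$.

Replacing each coordinate $x$ by $r$ copies of $x/\sqrt r$ does not change ridge predictions. A polynomial choice of $r$ puts the covariates in $[-1,1]^p$.

Draw $m_1,\dots,m_J$ independently and uniformly from $\{1,\dots,M\}$. Let $g^*$ equal $1$ on sources, $\beta$ on the targets $(j,m_j)$, and $0$ on the other targets. It is linear because of the coordinates $\delta\iota$. We compare $\tilde g$ with $g_0=\hat g((a_{m_1},\dots,a_{m_J})|T)$.

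*A good event.* Let $\bar y_{jk}$ be the sum of the training responses of source type $(j,k)$, divided by $\bar n$. Let $\Omega$ be the event that:

- all $2n$ labels are distinct and all $|y_i|\le n$;
- every type occurs at least $\bar n/2$ times in $V$;
- all $|\bar y_{jk}-1|\le\bar n^{-1/2}\log n$.

Since $\bar n\ge n^{c_0-o(1)}$, Bernstein's inequality gives $\Pr(\Omega^c)\le2n^2/P+e^{-c\log^2n}$ for large $n$.

Call a point *fresh* if its label is absent from the data available for fitting. These data are $T\cup V$ for the first claim and $T$ for the second. Non-fresh points have probability at most $2n/P$. For the second claim, all validation points are fresh on $\Omega$.

We always have $|g_0(x)|\le\|x\|_2\|y\|_T/\sqrt{\lambda_{\min}}$, and this bound does not involve $P$. For large enough $P$, Cauchy–Schwarz shows that $\Omega^c$ and the non-fresh points contribute $o(1/n)$ to the risk of $g_0$. They contribute nonnegatively to the risk of $\tilde g$. It therefore suffices to compare errors at fresh points on $\Omega$.

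*The fits.* Consider a fit to $T'$ in group $j$, and put $\nu=|T'|\lambda_j$. Write the covariates as $(\xi_i,\sqrt{A_i}\,e_{\omega_i})$. Minimizing over the private coefficients leaves a multiple of the criterion
$$\sum_i\frac{(y_i-\xi_i^\top\vartheta)^2}{A_i+\nu}+|\vartheta|^2.$$
Its minimizer is
$$\hat\vartheta=\Big(I+\sum_i\frac{\xi_i\xi_i^\top}{A_i+\nu}\Big)^{-1}\sum_i\frac{\xi_iy_i}{A_i+\nu},$$
and the prediction at a fresh point is $\xi^\top\hat\vartheta$.

In the following bounds, $C$ depends only on $t$. The matrix sum has norm $O(n^C\delta^2)$. In the vector sum, the sources contribute $O(n^C\delta)$ and the targets contribute $O(n^C\delta^3)$. Hence $\hat\vartheta$ equals the source contribution up to $O(n^C\delta^3)$. For small enough $\delta$, this has two consequences.

First, every fit predicts $O(n^{-2})$ at fresh sources, and so does every ridge aggregate. The squared errors of $\tilde g$ and $g_0$ at these points differ by $O(n^{-2})$.

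Second, the fit to $T$ predicts
$$\beta\sum_kc_{mk}s_k(\lambda_j)\bar y_{jk}+O(n^{-2})=\beta\{\varphi_m(\lambda_j)+O(n^{-c_0/3})\}$$
at fresh targets $(j,m)$. The squared error of $g_0$ at these points is therefore $O(\beta^2n^{-2c_0/3})=o(J/n)$.

*The testing bound.* The aggregate $\tilde g$ takes a single value $\tilde v_{jm}$ at the fresh targets $(j,m)$. Let $\hat m_j$ maximize $\tilde v_{jm}$ over $1\le m\le M$.

With the other indices fixed, the laws of the data under two values of $m_j$ have Kullback–Leibler divergence $2\bar n\beta^2=\frac14\log M$. Fano's inequality gives $\Pr(\hat m_j\ne m_j)\ge1/2$ for large $n$. When $\hat m_j\ne m_j$,
$$\sum_m(\tilde v_{jm}-\beta1\{m=m_j\})^2\ge\beta^2/2.$$
On $\Omega$, the fresh points of each type have mass at least $\bar n/(2n)$ in either norm. The expected squared error of $\tilde g$ on the targets is thus at least
$$J\Big(\frac12-o(1)\Big)\frac{\beta^2}2\,\frac{\bar n}{2n}=\Big(\frac1{64}-o(1)\Big)\frac{J\log M}n.$$
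Since $\log M\ge(1-o(1))\log\log n$, the claimed inequality holds on average over $(m_1,\dots,m_J)$. It therefore holds for at least one choice. ∎

## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Balcan, M.-F., Khodak, M., Sharma, D. and Talwalkar, A. (2022). Provably tuning the ElasticNet across instances. *NeurIPS*.

Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Cohen, A., DeVore, R. and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.* 9.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.

Feng, J. and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

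Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR* 21.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.

Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.* 6.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Nguyen, A. T. and Nguyen, V. A. (2026). Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

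Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv preprint.
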